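# How Wrong Can an Emulator Be When Its Local p-Values Are Exactly Uniform?

Claude

*Autonomous unpublished manuscript*

## Abstract

An emulator for an expensive simulator can be validated by running a permutation two-sample test at each of $B$ parameter values and checking that the p-values are uniform. This global test is consistent when $B$ and the ensemble size $n$ both grow. We ask what it certifies when only $B$ grows. For kernel regression, Gaussian maximum mean discrepancy (MMD) and energy statistics, in every dimension $d\ge2$ and for every $n\ge2$, we show that a generic simulator has a wrong emulator whose p-values have exactly their null law. For Gaussian MMD with a fixed number of permutations, the largest discrepancy that can hide in this way has order $n^{-3/4}$. The upper bound holds for all bounded kernels, with universal constants. It follows that the worst-case resolution of the global test is $n^{-1/2}\min(n,B)^{-1/4}$: it stops improving once the number of ensembles exceeds their size.

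## 1 Introduction

Expensive simulators are often run in ensembles, that is, batches of realizations sharing a parameter value $\theta$. Inference then relies on a fast emulator $Q_\theta$ of the simulator's output law $P_\theta$, and this emulator has to be validated.

Dalmasso et al. [1] proposed a two-stage procedure. A *local test* compares $n$ draws from $P_\theta$ with $n$ draws from $Q_\theta$ and returns a permutation p-value. A *global test* checks whether the p-values at $B$ independent parameter values are uniform. Part of their motivation was that the histograms used in simulation-based calibration can be flat for a wrong model. They proved that their own test is consistent as $B,n\to\infty$.

The two limits play different roles. Increasing $B$ reveals the law of the local p-value, while $n$ determines what that law says about the emulator. Suppose, then, that we know the law exactly and find it uniform. Must the emulator be correct? If not, how wrong can it be?

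Approximate uniformity is trivial to arrange, since $Q_\theta$ can be close to $P_\theta$. Exact uniformity is a different matter, and Lehmann's univariate test [2] excludes it already at $n=2$. The answer therefore depends on the local statistic.

**Related Work.** The regression test is developed in [3], and the MMD and energy tests in [4, 5]. Kim, Balakrishnan and Wasserman [6] prove minimax optimality for a single permutation test. Such results concern alternatives with substantial power, whereas pooling depends on very small departures from the null law.

Finite-sample bias of rank and Kolmogorov–Smirnov tests is studied in [7, 8, 9]. Bias is an inequality at one significance level, and a uniformity test detects it. Here the power must equal the size at all levels simultaneously.

Blind spots of calibration diagnostics are analyzed in [10, 11]. Chatterjee, Niu and Bhattacharya [12] obtain a consistent emulator test by sharing data between nearby parameters, rather than by pooling p-values.

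The closest work on rates is by Szabó, van der Vaart, Vuursteen and van Zanten [13]. In a Gaussian mean model of fixed dimension, pooling local chi-square p-values separates at rate $n^{-1/2}B^{-1/4}$. Their elbow effect is governed by the dimension, and their rates all tend to zero as $B$ grows.

**Novelty.** To our knowledge, the following questions have not been addressed. We determine:

1. **whether** a wrong emulator can produce exactly uniform permutation p-values. It can for generic simulators when $d\ge2$ (Theorem 1), and the restriction on $d$ is needed (Proposition 1);
2. **how far** such an emulator can be from the simulator. The order is $n^{-3/4}$ in MMD, with no logarithmic gap (Theorem 2);
3. **how many** ensembles are worth pooling. In the worst case the answer is of order $n$ (Corollary 1).

**Organization.** Section 2 states the results and gives two examples. Section 3 discusses their scope. Proofs are in Appendices A–C.

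**Notation.** We drop $\theta$ when it is fixed and put $N=2n$. The pooled sample is $x=(x_1,\dots,x_N)$, with the first $n$ points from $P$ and the rest from $Q$, all independent. A *labeling* is a vector $\sigma\in\{\pm1\}^N$ with zero sum, and $\sigma^0$ is the true one. There are $R=\frac12\binom Nn$ labelings up to sign. For a kernel $k$ with feature map $\varphi$,
$$\mathrm{MMD}(P,Q)=|\mathbb E_P\varphi-\mathbb E_Q\varphi|.$$
Symbols introduced in an appendix are local to it.

## 2 Model Validation with Ensembles of Fixed Size

We consider three local statistics:
$$
T^{\rm reg}_\sigma=\frac1N\sum_i\left(\frac{\sum_j\sigma_jk(x_i,x_j)}{2\sum_jk(x_i,x_j)}\right)^2,\quad
T^{\rm mmd}_\sigma=\Big|\sum_i\sigma_i\varphi(x_i)\Big|^2,\quad
T^{\rm en}_\sigma=-\sum_{i,j}\sigma_i\sigma_j|x_i-x_j|.
$$
Unless stated otherwise, $k(x,y)=e^{-|x-y|^2/2}$ on $\mathbb R^d$. Other fixed bandwidths follow by scaling. The first statistic is the regression statistic of [1] with the Nadaraya–Watson smoother. The second orders the labelings in the same way as the usual unbiased estimate of $\mathrm{MMD}^2$.

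The local test draws independent uniform labelings $\sigma^1,\dots,\sigma^M$. It counts the number $J$ whose statistic exceeds that of $\sigma^0$ and returns $p=(1+J)/(M+1)$. We break ties by independent uniform marks, so that $J$ is uniform on $\{0,\dots,M\}$ when $P=Q$. The global test compares $B$ independent p-values with this null law.

**Definition 1.** A law $Q\ne P$ is *$M$-invisible* for $P$ if $J$ is uniform on $\{0,\dots,M\}$.

If $Q_\theta$ is $M$-invisible for $P_\theta$ at every $\theta$, then every global test based on the p-values has power equal to its size, for every $B$. The three statistics are translation invariant, so one invisible pair generates a location family of this kind.

### 2.1 Existence of Invisible Emulators

Let $\mathcal P$ be the set of absolutely continuous laws on $\mathbb R^d$.

**Theorem 1.** *Let $d\ge2$ and $n\ge2$, and take any of the three statistics. There is a set $\mathcal U\subset\mathcal P$, open in $\mathcal P$ for weak convergence and dense in total variation, with the following property. For every $P\in\mathcal U$ and $\epsilon\in(0,1)$, some $Q$ with a smooth compactly supported density satisfies $\mathrm{TV}(P,Q)\ge1-\epsilon$ and is $M$-invisible for $P$ for all $M$ simultaneously.*

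The proof makes the rank of $\sigma^0$ among all $R$ labelings exactly uniform. Near $P=Q$, the departure from uniformity is a system of $R-1$ quadratic forms in $P-Q$. Ranking introduces jumps in their kernels, and a jump contains arbitrarily large triangular matrices of ones. The logarithmic growth of triangular truncation, a classical fact of operator theory [14], lets us control each form separately and with either sign.

### 2.2 Resolution of the Global Test

Total variation responds to fine structure that the local statistic barely registers. We now measure the error in the metric that the statistic estimates.

**Theorem 2.** *Use the statistic $T^{\rm mmd}$.*

*(a) There are universal constants $c_0,C_0>0$ with the following property. Let $k$ be any measurable positive semidefinite kernel with separable feature space and $k(x,x)\le1$. If $\gamma=\mathrm{MMD}(P,Q)\ge C_0n^{-3/4}$, then for every $M$,*
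$$\mathbb E\,[1-2J/M]\ \ge\ c_0\min(1,n\gamma^2).$$
*In particular, $Q$ is not $M$-invisible for $P$.*

*(b) Let $k$ be Gaussian and $d\ge2$. For every $M$ there are $c_M>0$ and $n_M$ such that, for each $n\ge n_M$, some $P,Q$ with smooth compactly supported densities satisfy $\mathrm{MMD}(P,Q)\ge c_Mn^{-3/4}$, and $Q$ is $M$-invisible for $P$.*

**Corollary 1.** *Use Gaussian MMD with $d\ge2$. Fix $M$ and $\alpha\in(0,1/3)$, and put*
$$\epsilon_{n,B}=n^{-1/2}\min(n,B)^{-1/4}.$$
*There are $c,C>0$ such that the following hold for all sufficiently large $n$ and $B$.*

*(i) If $\mathrm{MMD}(P_\theta,Q_\theta)\ge C\epsilon_{n,B}$ for all $\theta$, the level-$\alpha$ Kolmogorov–Smirnov global test has power at least $1-\alpha$.*

*(ii) There are a simulator and an emulator with $\mathrm{MMD}(P_\theta,Q_\theta)\ge c\,\epsilon_{n,B}$ for all $\theta$, against which every level-$\alpha$ test based on the $B$ p-values has power at most $2\alpha$.*

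**Remark 1 (The loss comes from the p-values).** At each $\theta$, the unbiased estimate of $\gamma^2$ has variance $O(\gamma^2/n+1/n^2)$. By Chebyshev's inequality, conditionally on the parameters, the average of the $B$ estimates detects discrepancies of order $n^{-1/2}B^{-1/4}$ for every $B$. When $B\gg n$, the simulations therefore contain evidence that no combination of the p-values recovers.

### 2.3 Examples

**Example 1 (Energy distance on the line).** Theorem 1 fails for $d=1$.

**Proposition 1.** *Let $d=1$, $n\ge2$ and $M\ge R-1$, and use $T^{\rm en}$. If $P,Q\in\mathcal P$, then $Q$ is not $M$-invisible for $P$.*

On the line, the largest energy statistic always belongs to the labeling that separates the lower half of the sample from the upper half. The proposition then follows from an inequality known for the Kolmogorov–Smirnov test [7, 8].

**Example 2 (Origin of the exponent).** The following heuristic is made rigorous in Appendix C. Suppose the output falls in two tight clusters, and the emulator misjudges their weights by $\gamma$. This moves the law of the p-value by order $n\gamma^2$.

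With probability of order $n^{-1/2}$, a relabeling has the same absolute count imbalance as the true labeling. The comparison is then decided by the geometry inside the clusters, however small they are. A few rare points can bias these decisions without appreciably changing the MMD. The two effects balance at $\gamma\asymp n^{-3/4}$.

## 3 Final Remarks

For fixed $M$, exact uniformity of the local MMD p-value certifies accuracy of order $n^{-3/4}$, and in general nothing better. This is compatible with the consistency theorem of [1], and shows that its requirement $n\to\infty$ cannot be dropped.

Our examples are worst-case constructions, and we do not claim that trained emulators typically resemble them. We have not treated the random forest and nearest neighbor regressions used in the experiments of [1], or unequal sample sizes. The best dependence of $c_M$ on $M$ also remains open.

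# Appendix

Both constructions use Brouwer's fixed point theorem, applied to $w\mapsto w-F(w)$, in the following form.

> **(Z)** A continuous map $F:[-1,1]^m\to\mathbb R^m$ with $|F(w)-w|_\infty\le1$ for all $w$ has a zero.

## A Proofs for the Existence of Invisible Emulators

Identify $\sigma$ with $-\sigma$, and rank the $R$ labelings in decreasing order of $T_\sigma(x)$. A *difference* is a function $D=T_\sigma-T_{\sigma'}$ with $\sigma\ne\sigma'$, taken up to sign.

Call $x$ a *simple crossing at level $r$* if the statistics are smooth near $x$ and:

- exactly one difference $D$ vanishes at $x$;
- its two labelings occupy positions $r$ and $r+1$;
- $\nabla_{x_i}D(x)\ne0$ for every $i$.

**Lemma 1.** *For $d,n\ge2$, each of the three statistics has a simple crossing at every level $1\le r<R$.*

**Proof.** It suffices to work in the plane. Put
$$T^{(1)}_\sigma=\Big|\sum_i\sigma_ix_i\Big|^2,\qquad T^{(2)}_\sigma=\sum_i\Big(\sum_j\sigma_j|x_i-x_j|^2\Big)^2.$$
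As $\epsilon\to0$, Taylor expansion gives $\epsilon^{-2}T^{\rm mmd}(\epsilon x)\to T^{(1)}(x)$ and $16N^3\epsilon^{-4}T^{\rm reg}(\epsilon x)\to T^{(2)}(x)$, locally in $C^1$. Simple crossings persist under small $C^1$ perturbations. So it is enough to treat the semialgebraic statistics $T^{(1)}$, $T^{(2)}$ and $T^{\rm en}$.

Call $x$ *bad* if two differences vanish there, or if some difference $D$ vanishes together with some $\nabla_{x_i}D$. For $T^{\rm en}$, also call $x$ bad if it has two collinear triples. These last configurations have codimension at least two and include all those with repeated points.

Suppose the bad set has codimension at least two. Its complement is then connected and invariant under permutations of the points. Without a simple crossing at level $r$, the set of the top $r$ labelings would be locally constant on this complement, hence constant, hence permutation invariant. This is impossible, because permutations act transitively on labelings.

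It remains to bound the codimension. To a difference attach the matrix $c_{ij}=\sigma_i\sigma_j-\sigma'_i\sigma'_j$. It has zero diagonal, zero row sums and no zero row. Its support determines the partition into $A=\{i:\sigma_i=\sigma_i'\}$ and $A^c$. Its signs determine $\sigma$ on each part up to sign. Hence distinct differences have nonproportional matrices.

*The polynomial statistics.* Coprime polynomials have a common zero set of codimension at least two. It therefore suffices to show that the differences are irreducible, pairwise nonproportional, and dependent on every $x_i$.

For $T^{(1)}$,
$$D=\sum_{i,j}c_{ij}\langle x_i,x_j\rangle=4\Big\langle\sum_A\sigma_ix_i,\sum_{A^c}\sigma_ix_i\Big\rangle.$$
This quadratic form has rank four, and all three properties follow.

For $T^{(2)}$, set $x_i=a$, $x_j=b$ and all other points to zero. Then $D=2c_{ij}F(a,b)$, where
$$F=\lambda|a|^2|b|^2+2\langle a,b\rangle(|a|^2+|b|^2),\qquad\lambda=N-4.$$
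This gives the last two properties. Since $D$ is homogeneous, it is irreducible if $F$ is.

Let $N\ge6$. At $a=(u,v)$ and $b=(z,0)$,
$$F=z\,\big[(\lambda z+2u)v^2+u(2u^2+\lambda uz+2z^2)\big].$$
The bracket is primitive as a polynomial in $v$, and it is irreducible by Eisenstein's criterion at the prime $u$. So a reducible $F$ would have a real linear factor. But $F$ is invariant under simultaneous rotation of $a$ and $b$, so it would then have infinitely many nonproportional linear factors. Thus $F$ is irreducible.

For $N=4$, let $s_1,s_2,s_3$ be the three sums $s_\sigma=\sum_i\sigma_ix_i$. Direct expansion gives $T^{(2)}_\sigma=|s_\sigma|^4+\sum_{i<j}\langle s_i,s_j\rangle^2$. At a simple crossing of $T^{(1)}$ the tied value is positive, so it is also a simple crossing of $T^{(2)}$.

*The energy statistic.* Let $e\ne0$ be a symmetric matrix with zero diagonal and zero row sums. We claim that the Hessian of $\sum_{i<j}e_{ij}|x_i-x_j|$ has rank at least three wherever there is at most one collinear triple.

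Otherwise its $2\times2$ blocks can be written as $W_iEW_j^\top$, with $2\times2$ matrices $W_i$ and an invertible $E$. For $i\ne j$ the block also equals
$$-e_{ij}\,\nu_{ij}\nu_{ij}^\top/|x_i-x_j|,$$
where $\nu_{ij}$ is a unit normal to $x_i-x_j$. If $e_{ij}\ne0$, one of $W_i,W_j$ is therefore singular, say $W_i$. The zero row sum gives $l\ne j$ with $e_{il}\ne0$. Both $\nu_{ij}$ and $\nu_{il}$ lie in the range of $W_i$, so $x_i,x_j,x_l$ are collinear. Thus $e$ is supported on a single triple. Zero row sums then force $e=0$, which proves the claim.

If a function vanishes on a smooth hypersurface and has zero gradient at a point of it, then its Hessian there vanishes on the tangent hyperplane and has rank at most two. Now suppose $D$ vanishes on a hypersurface piece $H$ whose configurations have at most one collinear triple. By the claim, $\nabla D\ne0$ on $H$.

If another difference $D'$ vanished on $H$, some $D'-\lambda D$ would have zero gradient at a given point of $H$. This again contradicts the claim.

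If $\nabla_{x_i}D=0$ on $H$, then moving $x_i$ is tangent to $H$. So $D$ vanishes for $x_i$ in an open set, with the other points fixed. By analytic continuation it vanishes for all $x_i$. But it is not differentiable at $x_i=x_j$ when $c_{ij}\ne0$.

Hence the bad set contains no hypersurface piece. Being semialgebraic, it has codimension at least two. ∎

In particular, no difference of the three statistics vanishes identically. By analyticity, ties occur only on a closed null set.

**Lemma 2.** *Given $m$ and $\epsilon>0$, there is an $L$ with the following property. Let $\Delta_{st}=1\{s\ge t\}$ for $1\le s,t\le L$. For any $L\times L$ matrices $E_1,\dots,E_m,E'_1,\dots,E'_m$ with entries in $[-1,1]$, there are zero-sum vectors $u,v$ with*
$$u^\top\Delta v=1,\qquad\sum_{l\le m}\big(|u^\top E_lu|+|v^\top E'_lv|\big)\le\epsilon.$$

**Proof.** The singular values of $\Delta$ are $\big(2\sin\frac{(2j-1)\pi}{4L+2}\big)^{-1}$ for $1\le j\le L$. Its trace norm is therefore at least $cL\log L$. Compression to the zero-sum subspace changes $\Delta$ by a matrix of rank at most two and norm at most $2L$, so it loses at most $4L$ in trace norm.

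Let $u$ be standard Gaussian on that subspace. By polar decomposition, there is an orthogonal map $O$ of the subspace such that $v=Ou$ satisfies $\mathbb E\,u^\top\Delta v\ge cL\log L-4L$. Each $u^\top E_lu$ and $v^\top E'_lv$ has mean at most $2L$ in absolute value and variance at most $2L^2$. For large $L$, the quantity
$$\epsilon\,u^\top\Delta v-\sum_l\big(|u^\top E_lu|+|v^\top E'_lv|\big)$$
therefore has positive mean. Choose a realization where it is positive, and rescale. ∎

**Proof of Theorem 1.** Put $m=R-1$.

*Step 1: a quadratic expansion.* Let $\xi$ be standard Gaussian in $(\mathbb R^d)^N$. For $1\le r\le m$ define
$$a_r(\sigma,x)=\lim_{\rho\downarrow0}\mathbb P\{\operatorname{rank}_\sigma(x+\rho\xi)\le r\}-r/R.$$
The limit exists for every $x$. Indeed, for almost every $\xi$, each $D(x+\rho\xi)$ agrees for small $\rho\ge0$ with a nonzero analytic function, so its sign stabilizes.

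Let $\Psi(P,Q)=\int a(\sigma^0,x)\,dP^n\,dQ^n\in\mathbb R^m$. For $P,Q\in\mathcal P$, the equation $\Psi(P,Q)=0$ says that the rank of $\sigma^0$ is uniform. In that case the ranks of $\sigma^0,\dots,\sigma^M$ are independent and uniform, so $J$ is uniform for every $M$.

Define
$$K(x)=\frac1R\sum_\sigma\sigma_1\sigma_2\,a(\sigma,x),\qquad q_\mu(\nu)=\int K\,d\nu^{2}\,d\mu^{N-2}.$$
The function $K$ is symmetric in $x_1,x_2$ and in $x_3,\dots,x_N$, and $|K|_\infty\le1$.

By relabeling, $\Psi(\mu+t\nu,\mu-t\nu)$ is the average of $\int a(\sigma,x)\prod_i(\mu+t\sigma_i\nu)(dx_i)$ over all balanced sign vectors. The constant term in $t$ vanishes because $\sum_\sigma a(\sigma,x)=0$. The linear term vanishes by the symmetry $\sigma\mapsto-\sigma$. Replacing $\mu$ by $\mu-t\nu$ gives
$$\Psi(\mu,\mu-2t\nu)=\tbinom N2t^2q_\mu(\nu)+O(t^3),\tag{1}$$
uniformly over $\nu$ of bounded total variation.

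*Step 2: controlling the forms separately.* Fix $P_0\in\mathcal P$ and $\eta\in(0,1)$. Put
$$\omega=(N-2)!\left(\frac{\eta}{m(N-2)}\right)^{N-2},$$
and take $L$ from Lemma 2 with tolerance $\omega/(2mR)$.

For each $r$ choose a simple crossing at level $r$. Number its points so that the tied labelings satisfy $\sigma_1\sigma_2\ne\sigma_1'\sigma_2'$. Near the crossing, $K$ is constant on each side of the hypersurface $\{D=0\}$. Its jump is $\pm(2/R)e_r$, where $e_r$ is the $r$th coordinate vector.

Choose $\alpha_r,\beta_r\in\mathbb R^d$ with $\nabla_{x_1}D\cdot\alpha_r=1$ and $\nabla_{x_2}D\cdot\beta_r=-1$ at the crossing. Take a small enough piece $H_r$ of the hypersurface around it. Then, for $x\in H_r$, $1\le s,t\le L$ and all small $\ell>0$,
$$D\big(x_1+\ell s\alpha_r,\ x_2+\ell(t-\tfrac12)\beta_r,\ x_3,\dots,x_N\big)\ \text{ has the sign of }\ s-t+\tfrac12.\tag{2}$$

Draw $X^r$ from normalized surface measure on $H_r$, independently over $r$. Since every $\nabla_{x_i}D$ is nonzero, deleting any one point is a submersion on $H_r$. Hence *any $N-1$ of the $N$ points of $X^r$ have a joint density*.

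Put
$$\mu=(1-\eta)P_0+\eta\,\mathrm{Unif}\{X_i^r:r\le m,\ i\ge3\},\qquad\Gamma(x,y)=\int K(x,y,\cdot)\,d\mu^{N-2}.$$
Consider the $2m$ clusters $\{X_1^r+\ell s\alpha_r\}_{s\le L}$ and $\{X_2^r+\ell(t-\frac12)\beta_r\}_{t\le L}$.

For $x,y$ in two different clusters, expand $\Gamma(x,y)$ according to which of the other arguments come from $P_0$ and which equal specified atoms. Call a term *exceptional* if both clusters belong to the same $r$ and the other arguments are a permutation of $X_3^r,\dots,X_N^r$. For each $r$ these terms have total weight $\omega$, and (2) describes them.

Any other term uses at most $N-1$ points of each $X^r$, so its distinct arguments have a joint density. By continuity of translation in $L^1_{\rm loc}$, it converges in mean to its value at $\ell=0$.

We may therefore fix a realization and a sequence $\ell\to0$ along which the following hold.

- The block of $\Gamma$ between the two clusters of the same $r$ tends to a constant matrix plus $\pm(2\omega/R)\Delta\,e_r$.
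- Every other block between different clusters tends to a constant matrix.
- The diagonal blocks converge. They are bounded, so this needs only a further subsequence.

For each $r$, apply Lemma 2 to the limits of its two diagonal blocks. Regard the resulting $u_r,v_r$ as signed measures on the two clusters. Put $\nu(w)=\sum_r(u_r\pm w_rv_r)$ for $w\in[-1,1]^m$, with signs matching the jumps. Constant matrices contribute nothing, because $u_r$ and $v_r$ have zero sum. For a small enough $\ell$ in the sequence,
$$\Big|\frac R{4\omega}\,q_\mu(\nu(w))-w\Big|_\infty<\frac14\qquad\text{on }[-1,1]^m.$$

Now mix $\mu$ with the uniform law on the cluster points, using a positive weight below $\eta$ that preserves this inequality. For small $t$, each $Q_w=\mu-2t\nu(w)$ is then a probability measure. By (1), for a small enough $t$ and some $\tau>0$,
$$|\Psi(\mu,Q_w)/\tau-w|_\infty\le\tfrac12\qquad\text{on }[-1,1]^m.\tag{3}$$

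*Step 3: densities and openness.* Write $Q_w=\sum_e\lambda_e(w)Q_e$, where $e$ runs over the vertices of the cube and $\lambda_e(w)=\prod_r(1+e^{(r)}w_r)/2$. Then $\Psi(\mu,Q_w)$ is a polynomial in $w$. Its coefficients are finite combinations of integrals of $a(\sigma^0,\cdot)$ against products of $\mu$ and the $Q_e$.

Convolve all these measures with $N(0,\rho^2I)$. By the definition of $a$, the coefficients converge to their original values as $\rho\downarrow0$. For small $\rho$, (3) therefore holds with $3/4$ in place of $1/2$, and the smoothed version $P_1$ of $\mu$ satisfies $\mathrm{TV}(P_1,P_0)\le3\eta$.

On absolutely continuous laws the coefficients are weakly continuous, since $a$ is locally constant off a closed null set. So (3) holds with bound $1$ for every $P\in\mathcal P$ in a weak neighborhood of $P_1$ and all $Q'_e\in\mathcal P$ weakly close to the smoothed $Q_e$.

Given such a $P$, take the $Q'_e$ to be finite mixtures of smooth bumps, so narrow that their supports have total $P$-mass at most $\epsilon$. By (Z), some $Q=\sum_e\lambda_e(w)Q'_e$ has $\Psi(P,Q)=0$. It also satisfies $\mathrm{TV}(P,Q)\ge1-\epsilon$. Let $\mathcal U$ be the union of these open neighborhoods over all $P_0$ and $\eta$. ∎

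**Proof of Proposition 1.** On the line,
$$T^{\rm en}_\sigma=2\int\Big(\sum_i\sigma_i1\{x_i\le t\}\Big)^2dt.$$
The $j$th partial sum of the ordered labels has absolute value at most $\min(j,N-j)$. Equality holds for all $j$ only for the separated labeling. If $F,G$ are the distribution functions of $P,Q$, it follows that
$$\mathbb P(\operatorname{rank}_{\sigma^0}=1)=n\int\big[F^n(1-G)^{n-1}+(1-F)^nG^{n-1}\big]\,dG.$$
As in [7, 8], the integrand is strictly convex in $F$ with its minimum at $F=G$. The probability thus equals $1/R$ only if $F=G$ on the support of $Q$. Continuity and monotonicity then give $P=Q$.

Finally, $J$ is a mixture of $\mathrm{Bin}(M,U)$ laws, where $U$ is uniform on $((r-1)/R,r/R)$ given rank $r$. If $J$ is uniform, the density of $U$ minus one is orthogonal to all polynomials of degree at most $M$. This step function has at most $R-1\le M$ sign changes, so it vanishes. The rank is then uniform, and $P=Q$. ∎

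## B Proof of the Upper Bound

Let $Z=\varphi(X)-\varphi(Y)$ for independent $X\sim P$ and $Y\sim Q$. Write $\mu=\mathbb EZ$ and $\xi=Z-\mu$. Let $\Sigma$ be the covariance operator of $Z$, with eigenvalues $\lambda_j$ (the largest being $\lambda_1$) and orthonormal eigenbasis $e_j$. Put
$$h=\|\Sigma\|_{\rm HS},\qquad V(s)=\langle s,\Sigma s\rangle,\qquad u=n\gamma^2/h,$$
with $u=\infty$ if $h=0$. Then $|\mu|=\gamma\le2$, $|\xi|\le4$ and $\lambda_1\le h\le\operatorname{tr}\Sigma\le2$.

All constants in this appendix are universal. Since $C_0n^{-3/4}\le\gamma\le2$, we may assume that $n$ is large.

Let $a+b=n$ with $a,b\ge n/4$. Let $S,S'$ be independent sums of $a$ and $b$ copies of $Z$. Let $G\sim N(a\mu,a\Sigma)$ and $G'\sim N(b\mu,b\Sigma)$ be independent of each other and of $S,S'$.

**Lemma 3.** *If $u\le25$, then $\mathbb E\operatorname{sign}\langle G,G'\rangle\ge cu$.*

**Proof.** Put $s_\pm=(\sqrt a\pm\sqrt b)/\sqrt2$. The vectors $U_\pm=(G/\sqrt a\pm G'/\sqrt b)/\sqrt2$ are independent, with laws $N(s_\pm\mu,\Sigma)$. The sign of $\langle G,G'\rangle$ is that of $|U_+|^2-|U_-|^2$.

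The ratio of the Laplace transforms of $|U_+|^2$ and $|U_-|^2$ at $\tau$ is
$$\exp\Big(-2\sqrt{ab}\sum_j\frac{\tau\mu_j^2}{1+2\tau\lambda_j}\Big).$$
This is the Laplace transform of a nonnegative variable $\Lambda$, a sum of independent compound Poisson variables and a constant. Its mean is $y=2\sqrt{ab}\,\gamma^2\in[uh/2,uh]$, and its variance is at most $4hy$.

Hence $|U_+|^2-|U_-|^2$ has the law of $W+\Lambda$, where $W=\langle U-U_-,U+U_-\rangle$ for an independent copy $U$ of $U_-$, and $\Lambda$ is independent of $W$.

Given $U+U_-$, the variable $W$ is centered Gaussian. Its conditional variance has mean $4h^2+8s_-^2V(\mu)\le104h^2$. Markov's inequality gives $\mathbb P(|W|<t)\ge ct/(h+t)$. By symmetry of $W$ and the Cauchy–Schwarz inequality,
$$\mathbb E\operatorname{sign}(W+\Lambda)\ge\mathbb P(|W|<\Lambda)\ge c\,\frac{y^2}{\mathbb E[\Lambda(h+\Lambda)]}\ge\frac{cy}{5h+y}\ge c'u.\qquad∎$$

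**Lemma 4.** *If $u\le25$, then for every $K\ge12$,*
$$\big|\mathbb E\operatorname{sign}\langle S,S'\rangle-\mathbb E\operatorname{sign}\langle G,G'\rangle\big|\le C\Big(\frac{\log K}{\sqrt n\,h}+\frac uK\Big).$$

**Proof.** Define
$$L(s)=\min\Big\{1,\ \frac{\mathbb E|\langle\xi,s\rangle|^3}{\sqrt n\,V(s)^{3/2}}\Big\},$$
with $L(s)=1$ if $V(s)=0$. Apply the univariate Berry–Esseen theorem twice: first conditionally on $S'$ to replace $S$ by $G$, then conditionally on $G$ to replace $S'$ by $G'$. The total error is at most $C(\mathbb EL(S')+\mathbb EL(G))$.

Let $W$ be either $S'$ or $G$. Write $W=W_1+W_2$, where $W_1,W_2$ are independent and each is a sum of at least $n/9$ copies of $Z$, or of $N(\mu,\Sigma)$, respectively.

*A small-ball bound.* We adapt Esseen's Fourier method [15]. Let $g=\sum_j\sqrt{\lambda_j}\,\zeta_je_j$, where the $\zeta_j$ are independent with the triangular density on $[-1,1]$. Their characteristic function lies between $\max(0,1-x^2/12)$ and $1$. So $\mathbb Ee^{i\langle g,s\rangle/t}$ is always nonnegative, and it is at least $11/12$ when $V(s)\le t^2$.

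For $t\ge12$ we have $|\langle g,\xi\rangle|/t\le1/2$, and hence $|\mathbb E_Ze^{i\langle g,Z\rangle/t}|\le e^{-cV(g)/t^2}$. The same bound holds for Gaussian summands. Uniformly in the shift $x$,
$$\mathbb P\{V(x+W_i)\le t^2\}\le C\prod_j\mathbb Ee^{-cn\lambda_j^2\zeta_j^2/t^2}\le C\prod_j(1+c'n\lambda_j^2/t^2)^{-1/2}.$$

Let $\Pi$ be the projection onto $e_1^\perp$ if $\lambda_1>h/2$, and the identity otherwise. Put $h_*=\|\Pi\Sigma\|_{\rm HS}$. For $y\ge0$,
$$\prod_j(1+y\lambda_j^2)\ge(1+yh^2/4)(1+yh_*^2/4).$$
In the first case, separate the factor $j=1$. In the second, split the $\lambda_j^2$ into two groups, each with sum at least $h^2/4$. With $H=\sqrt n\,h$ and $H_*=\sqrt n\,h_*$, we obtain
$$\sup_x\mathbb P\{V(x+W_i)\le t^2\}\le\beta(t):=C\,\frac tH\min\Big(1,\frac t{H_*}\Big),\qquad t\ge12.\tag{4}$$

*Moment bounds.* Let $F(s)=\mathbb E|\langle\Pi\xi,s\rangle|^3$, which is the cube of a seminorm. Since $|\xi|\le4$,
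$$L(s)\le\frac{4|s|}{\sqrt{nV(s)}},\qquad L(s)\le\frac C{\sqrt{nh}}+\frac{4F(s)}{\sqrt n\,V(s)^{3/2}}.\tag{5}$$
For the second bound, the removed coordinate, if there is one, has third absolute moment at most $4\lambda_1|s_1|^3\le4\lambda_1^{-1/2}V(s)^{3/2}$.

Because $n\gamma^2\le50$, we have $\mathbb E|W_i|\le C\sqrt n$. For a fixed $z$ with $|z|\le4$, Rosenthal's inequality gives
$$\mathbb E|\langle z,W_i\rangle|^3\le C\big[(nV(z))^{3/2}+nV(z)+n^3|\langle z,\mu\rangle|^3\big].$$
Average over $z=\Pi\xi$, using $V(z)\le32$, $\mathbb EV(z)=h_*^2$ and $\mathbb E|\langle z,\mu\rangle|^3\le4\gamma^3h_*$. This gives
$$\mathbb EF(W_i)\le C(n^{3/2}h_*^2+n^3\gamma^3h_*)\le C\sqrt n\,(H_*^2+uHH_*).$$

Now use $|W|\le|W_1|+|W_2|$ and $F(W)\le4F(W_1)+4F(W_2)$. In each term, condition on one summand and apply (4) to the other. For $t\ge12$,
$$\begin{aligned}
\mathbb E\big[|W|;\,V(W)\le t^2\big]&\le C\sqrt n\,\beta(t),\\
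\mathbb E\big[F(W);\,V(W)\le t^2\big]&\le C\sqrt n\,(H_*^2+uHH_*)\,\beta(t).
\end{aligned}$$

*Summation.* Put $t_*=\max(K,H_*)$ and split $\mathbb EL(W)$ according to the size of $V(W)^{1/2}$. The sums below run over dyadic $t$.

- Values up to $12$ contribute at most $C/H$, by (4).
- Values between $12$ and $t_*$ contribute at most $C\sum_{12\le t\le2t_*}\beta(t)/t\le C(\log K)/H$, by the first bound in (5).
- Larger values contribute, by the second bound in (5), at most
$$\frac C{\sqrt{nh}}+C(H_*^2+uHH_*)\sum_{t\ge t_*}\frac{\beta(t)}{t^3}\le\frac CH+\frac{C(H_*^2+uHH_*)}{Ht_*^2}\le\frac CH+\frac{Cu}K.\qquad∎$$

**Proof of Theorem 2(a).** The labeling $\sigma^1$ agrees with $\sigma^0$ on $a$ points of each sample and disagrees on $b=n-a$ points of each. Given $\sigma^1$,
$$T_{\sigma^0}-T_{\sigma^1}=|S+S'|^2-|S-S'|^2=4\langle S,S'\rangle.\tag{6}$$
Therefore $\mathbb E[1-2J/M]=\mathbb E\operatorname{sign}\langle S,S'\rangle$, where the right side is also averaged over $a$.

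Suppose $a,b\ge n/4$. The inner product has mean $ab\gamma^2$ and variance $ab(h^2+nV(\mu))$. If $u>25$, Chebyshev's inequality gives
$$\mathbb P(\langle S,S'\rangle\le0)\le\tfrac{16}3(u^{-2}+u^{-1})\le\tfrac14,$$
so the mean sign is at least $1/2$.

If $u\le25$, note that $1/(\sqrt n\,h)=u/(n^{3/2}\gamma^2)\le u/C_0^2$. Choose $K$ large, and then $C_0$ large. Lemmas 3 and 4 show that the mean sign is at least $cu\ge cn\gamma^2/2$.

Finally, $a$ is hypergeometric with mean $n/2$ and variance at most $n/4$. So $\min(a,b)<n/4$ has probability at most $4/n$. For large $C_0$ this is negligible against $\min(1,n\gamma^2)\ge n^{-1/2}$. ∎

## C Proofs for the Lower Bound and the Global Rate

**Proof of Theorem 2(b).** Constants in $O(\cdot)$ may depend on $M$.

*Step 1: construction.* Work in a plane in $\mathbb R^d$. Put $b_0=(0,0)$, $b_1=(1,0)$, $v=\varphi(b_1)-\varphi(b_0)$ and $f(x)=\langle v,\varphi(x)\rangle$. Then
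$$\nabla f(b_0)=\nabla f(b_1)=(e^{-1/2},0).$$

Let $y_j,t_j>0$, for $0\le j\le M$, be constants chosen below. For fixed $n$ and small $\delta$, the implicit function theorem gives *rare points* $z_j=(1+O(\delta^2),\delta y_j)$ with $f(z_j)-f(b_1)=\delta^2t_j/\sqrt n$. The vectors $\zeta_j=\varphi(z_j)-\varphi(b_1)$ satisfy
$$\langle v,\zeta_j\rangle=\delta^2t_j/\sqrt n,\qquad\langle\zeta_i,\zeta_j\rangle=\delta^2y_iy_j+o(\delta^2).\tag{7}$$

Let $\eta,\kappa\in(0,1)$ and $\epsilon=\sqrt\kappa\,n^{-3/4}$. Put $w_0=1$ and let $w=(w_1,\dots,w_M)\in[-1,1]^M$. Define two laws by their masses:

| | $b_0$ | $z_j$ | $b_1$ |
|---|---|---|---|
| $P$ | $\frac12-\epsilon$ | $\eta(1+w_j)/n$ | the remainder |
| $Q$ | $\frac12+\epsilon$ | $\eta(1-w_j)/n$ | the remainder |

Then add to each observation independent noise of scale $\rho$, with a smooth, symmetric, compactly supported density on $\mathbb R^d$. For each $n$ we take $\delta$ small and then $\rho$ small, independently of $w$. The mean embeddings differ by $2\epsilon v$ up to an arbitrarily small error, so $\mathrm{MMD}(P,Q)\ge|v|\epsilon$. It remains to choose $w$ so that $J$ is uniform.

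*Step 2: the count statistic.* Let $I_i$ indicate that the $i$th point, before noise, is not $b_0$. Put $L_\sigma=\sum_i\sigma_iI_i$. Define $J^\circ$ like $J$, with the same relabelings and marks, but with the statistic $|L_\sigma|$.

The $I_i$ are independent Bernoulli variables with means $\frac12+\epsilon\sigma_i^0$. Replacing $I$ by $1-I$ shows that $J^\circ$ has the same law for $\epsilon$ and $-\epsilon$. The equal mixture of these two laws of $I$ has $\chi^2$-divergence
$$\tfrac12\big[(1+4\epsilon^2)^N+(1-4\epsilon^2)^N\big]-1$$
from the law at $\epsilon=0$. By data processing,
$$\chi^2(\text{law of }J^\circ,\ \text{uniform})\le\cosh(8n\epsilon^2)-1.\tag{8}$$
Thus $J^\circ$ is within $O(\kappa/\sqrt n)$ of uniform in total variation.

*Step 3: how ties in the counts are resolved.* Let $A$ be the set where $\sigma^1$ agrees with $\sigma^0$, and let $A'$ be its complement. Let $L$ and $L'$ be the sums of $\sigma_i^0I_i$ over $A$ and $A'$. Then $L_{\sigma^0}=L+L'$ and $L_{\sigma^1}=L-L'$, so the counts tie exactly when $LL'=0$.

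Before noise, the vectors in (6) are $Lv$ and $L'v$, plus signed sums of the $\zeta_j$. Write $s=\operatorname{sign}(T_{\sigma^0}-T_{\sigma^1})$. For fixed $n$ there are finitely many configurations before noise. We can therefore choose $\delta$ and $\rho$ so that the following hold in all of them.

1. If $LL'\ne0$, then $s=\operatorname{sign}(LL')$.
2. If $L'=0$, then $s=\operatorname{sign}(Lt'/\sqrt n+yy')$ whenever the argument is nonzero. Here $y$ and $y'$ are the sums of the $y_j$ over rare points in $A$ and $A'$, signed by the true labels, and $t'$ is the signed sum of the $t_j$ over $A'$. This follows from (7).
3. If $L'=0\ne L$, $A'\ne\emptyset$, and $\langle S,S'\rangle=0$ before noise, then the mean of $s$ over the noise is at most $1/n$ in absolute value. Indeed, for $i\in A'$ the gradient of $\langle S,S'\rangle$ in $x_i$ is $\pm L\nabla f(x_i)+o(1)\ne0$ as $\delta\to0$, and the noise is symmetric.

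Suppose now that $L'=0$, $A'\ne\emptyset$, and there are at most two rare points. If $A$ or $A'$ has no rare point, then $\langle S,S'\rangle=\delta^2Lt'/\sqrt n$ exactly before noise. If each has one, the argument in item 2 vanishes for only one value of $L$. Hence, outside a fixed finite set of values of $L/\sqrt n$,
$$\mathbb E_{\rm noise}\,s=\operatorname{sign}(Lt'/\sqrt n+yy')+O(1/n).\tag{9}$$

*Step 4: the law of $J$.* All $o(\cdot)$ terms below refer to $n\to\infty$ and are uniform in $w$.

Outside an event of probability $O(n^{-4/5})$, we have $|\sum_iI_i-n|\le n^{9/10}$. Given such data, $L_{\sigma^1},\dots,L_{\sigma^M}$ are independent, each an affine function of a hypergeometric variable. They have mean zero and variance $(1+o(1))n/2$, are asymptotically normal, and have atoms of size $O(n^{-1/2})$. Two or more count ties with $\sigma^0$ therefore have probability $O(1/n)$.

If there is no tie, then $J=J^\circ$. Suppose only $\sigma^1$ ties, and let $0\le l<M$. The variable $1\{J\le l\}-1\{J^\circ\le l\}$ vanishes unless exactly $l$ of the other relabelings beat $\sigma^0$. In that case its mean over the marks is $s/2$. Define
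$$g_l(z)=\binom{M-1}l\,\psi(z)^l(1-\psi(z))^{M-1-l},\qquad\psi(z)=2\Phi(-\sqrt2\,|z|).$$
The map $\sigma^1\mapsto-\sigma^1$ exchanges $A$ and $A'$ and preserves $s$. Also $\mathbb P(L=L'=0)=O(1/n)$. It follows that
$$\mathbb P(J\le l)-\mathbb P(J^\circ\le l)=M\,\mathbb E\big[1\{L'=0\}\,s\,g_l(L/\sqrt n)\big]+o(n^{-1/2}).\tag{10}$$

Condition on $\sigma^1$ and on the positions and types of the rare points. We may assume $\big||A|-n\big|\le n^{9/10}$, at a cost of $O(n^{-4/5})$. The remaining $I_i$ are independent with means $\frac12+O(n^{-3/4})$, so $L$ and $L'$ are independent.

More than $n/2$ rare points occur with probability $O(1/n)$. Between three and $n/2$ occur with probability $O(\eta^3)$, and in that case $L'=0$ has conditional probability $O(n^{-1/2})$.

With at most two rare points, the local and central limit theorems for Bernoulli sums give
$$\sqrt n\,\mathbb P(L'=0)\to\sqrt{2/\pi},\qquad L/\sqrt n\Rightarrow Z\sim N(0,\tfrac14).$$
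By (9), the conditional expectation in (10), multiplied by $\sqrt n$, tends to
$$\sqrt{2/\pi}\ \mathbb E[\operatorname{sign}(Zt'+yy')\,g_l(Z)].$$

Since $g_l$ is even, this limit is zero unless $A$ and $A'$ contain one rare point each. Suppose these have types $i,j$ and true labels $e,e'$, respectively. Averaging over the sign of $Z$ gives
$$\mathbb E[\operatorname{sign}(Zt'+yy')\,g_l(Z)]=ee'\,G_l(y_iy_j/t_j),\qquad G_l(x):=\mathbb E[g_l(Z);\,|Z|<x].$$
This configuration has probability $\frac14\eta^2(1+ew_i)(1+e'w_j)+O(\eta^3)+o(1)$. Summing over types and labels, and using (8),
$$\sqrt n\Big(\mathbb P(J\le l)-\frac{l+1}{M+1}\Big)=M\sqrt{\frac2\pi}\,\eta^2\sum_{i,j=0}^Mw_iw_j\,G_l\Big(\frac{y_iy_j}{t_j}\Big)+O(\eta^3+\kappa)+o(1).\tag{11}$$

*Step 5: exact cancellation.* The functions $G_0,\dots,G_{M-1}$ are linearly independent on $(0,\infty)$. Indeed, their derivatives are a common positive function times the Bernstein basis polynomials in $\psi$. Choose $r_1,\dots,r_M>0$ such that the matrix $\mathbf G=(G_l(r_j))_{l,j}$ is invertible. Set
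$$y_0=1,\quad t_0=\Lambda,\qquad y_j=1/\Lambda,\quad t_j=1/(\Lambda r_j)\quad(j\ge1).$$
Then $y_0y_j/t_j=r_j$ for $j\ge1$, and every other argument of $G_l$ in (11) is $O(1/\Lambda)$. Since $G_l(x)=O(x)$, the vector of left sides in (11) equals
$$M\sqrt{2/\pi}\;\eta^2\,\mathbf G\,\big[\,w+O(\Lambda^{-1}+\eta+\kappa/\eta^2)+o(1)\,\big].$$

Fix $\Lambda$ large, then $\eta$ small, then $\kappa$ small, all depending only on $M$. For large $n$, the error inside the bracket has sup norm at most one. The left sides are polynomials in $w$, so by (Z) they vanish simultaneously at some $w$. At this $w$, $J$ is exactly uniform and $\mathrm{MMD}(P,Q)\ge|v|\sqrt\kappa\,n^{-3/4}$. ∎

**Proof of Corollary 1.** (i) The $B$ values of $J$ are independent and identically distributed, and
$$\frac1M\sum_{l=0}^{M-1}\Big(\mathbb P(J\le l)-\frac{l+1}{M+1}\Big)=\frac12\,\mathbb E[1-2J/M].$$
For $C\ge C_0$, Theorem 2(a) applies at every $\theta$. The law of $J$ is therefore at Kolmogorov distance at least $\frac12c_0\min(1,C^2B^{-1/2})$ from uniform. By the Dvoretzky–Kiefer–Wolfowitz inequality, the critical value is at most $\sqrt{\log(2/\alpha)/(2B)}$. The same bound holds for the sampling error with probability at least $1-\alpha$. The claim follows for large $C$ and $B$.

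(ii) If $B\ge n$, use the pair from Theorem 2(b) at every $\theta$. The power is then at most $\alpha$.

If $B<n$, use the laws of Step 1 with no rare points, no noise, and $\epsilon=c'n^{-1/2}B^{-1/4}$. Then $J=J^\circ$ and the MMD is $2|v|\epsilon$. By (8), the joint law of the $B$ p-values has $\chi^2$-divergence at most
$$\cosh(8n\epsilon^2)^B-1\le e^{32c'^4}-1$$
from its null law. For small $c'$ the total variation distance is at most $\alpha$, so the power is at most $2\alpha$. ∎
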